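\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\argmin}{\mathop{\mathrm{arg\,min}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Risk}{\mathcal R}
\newcommand{\EmpRisk}{\widehat{\mathcal R}}
\newcommand{\SkRisk}{\widetilde{\mathcal R}}
\newcommand{\estat}{\varepsilon_{\mathrm{stat}}}
\newcommand{\esk}{\varepsilon_{\mathrm{sk}}}
\newcommand{\nbit}{n_{\mathrm{bit}}}

\title{Near-Optimal Networked Information Aggregation\\ with Short Messages}
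\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We continue the work of \citet{source} on finite-sample learning in networks
whose agents each see some of the $d$ features. Consider a path of $D$ agents
on which every $M$ consecutive agents see all features. With $m$ samples,
$k\gtrsim d$ numbers per message, and a lower bound on the covariance, they
obtain excess risk $\widetilde O(M/\sqrt D+d/\sqrt m+\sqrt{d/k})$.
First, we keep their messages and change only the local fitting rule. This
improves all three terms, removes the covariance assumption, and requires only
$k\gtrsim\log d$. The depth term becomes $O(M/D)$, below the rate
$\Theta(M^2/D)$ that is optimal for least-squares agents.
Second, we give a protocol with $O(k)$ words per message and excess risk
\[
 \widetilde O\bigl((M/D)^3+1/\sqrt m+1/\sqrt k\bigr),
\]
where $d$ enters only through logarithms. In high dimension each term is
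optimal up to logarithmic factors: the first two among all protocols on the
path with this message length, and the third among protocols that read the
labels through an oblivious $k$-row sketch.
\end{abstract}

\section{Introduction}

When the features of a data set are spread over a network, three resources
limit how well the network can learn: its depth, the number of examples, and
the length of the messages. We ask how much of each is needed to compete with
a learner who holds every feature.

\citet{krr} introduced the model for squared loss. Agents sit on a directed
acyclic graph and act once each. An agent fits a linear predictor from its own
features and its parents' predictions. If a path has $D$ agents and every $M$
consecutive ones see all $d$ features, then the last agent has excess risk
$O(M/\sqrt D)$ against a benchmark of bounded $\ell_1$ norm. \citet{rates}
sharpened this to $O(M^2/D)$ and proved that least-squares agents can do no
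better when $D\ge M^2$. Both rates concern agents with access to the
population.

\citet{source} treat a shared sample of size $m$ and bounded communication.
Their agents run least squares on a common Gaussian sketch of the sample with
$k$ rows, and each sends its sketched prediction. Let $\Risk^*$ be the risk of
the benchmark. For bounded data, their main result (Theorem~4.7) gives
\begin{equation}\label{eq:source}
 \Risk(f_D)-\Risk^*\le
 \widetilde O\Bigl(\frac{M}{\sqrt D}+\frac{d}{\sqrt m}
 +\Risk^*\sqrt{\frac dk}\Bigr).
\end{equation}
It requires $k\gtrsim d$, and the constant in the second term depends on the
smallest eigenvalue of $\E[xx^\top]$.

The bound \eqref{eq:source} is therefore informative only when $D\gg M^2$,
$m\gg d^2$, and a message is as long as a full coefficient vector. By the
lower bound of \citet{rates}, a better analysis of least squares cannot remove
the first restriction. We remove all three by changing what agents do during
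training. Each agent still acts once and reads only its own columns and the
labels. Its predictor is still a linear combination of its own features and
its predecessor's prediction. Table~\ref{tab} lists the results.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Message & Depth & Sample & Compression\\
\midrule
\citet{source} & one $k$-vector, $k\gtrsim d$ & $M/\sqrt D$ & $d/\sqrt m$
 & $\Risk^*\sqrt{d/k}$\\
\citet{rates} & population prediction & $M^2/D$ & -- & --\\
\midrule
Theorem~\ref{thm:lazy-main} & one $k$-vector, $k\gtrsim d$ & $M/D$
 & $1/\sqrt m$ & $\Risk^*d/k$\\
Theorem~\ref{thm:lazy-main} & one $k$-vector, $k\gtrsim\log d$ & $M/D$
 & $1/\sqrt m$ & $\sqrt{\Risk^*/k}+1/k$\\
Corollary~\ref{cor:main} & $O(k)$ words & $(M/D)^3$ & $1/\sqrt m$
 & $1/\sqrt k$\\
\midrule
Lower bounds, Section~\ref{sec:lower} & & $(M/D)^3$ & $1/\sqrt m$
 & $1/\sqrt k$ (sketches)\\
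\bottomrule
\end{tabular}
\caption{Terms of the excess risk, without logarithmic factors and boundedness
constants. Only the first row assumes a lower bound on the covariance.}
\label{tab}
\end{table}

\paragraph{Finite-sample analysis.}
We first improve \eqref{eq:source} with the same message, a single sketched
prediction. Each agent optimizes over a convex hull instead of a linear span.
This keeps every predictor in the benchmark's $\ell_1$ ball, where sampling
and sketching depend only logarithmically on $d$. An agent also declines to
update unless its gain reaches a threshold. A block of $M$ agents then either
makes real progress or tests every feature against one and the same residual.
This gives depth term $O(M/D)$.

\paragraph{Shortlist protocol.}
Our main result allows a training message to carry a constant number of
sketched vectors and some information about a short list of features. It
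reaches excess risk $\epsilon$ at depth $\widetilde O(M\epsilon^{-1/3})$, with
$\widetilde O(\epsilon^{-2})$ samples and $\widetilde O(\epsilon^{-2})$ bits
per message. Least-squares agents need depth $\Omega(M^2/\epsilon)$ even with
unlimited data and communication. The protocol gives each feature a small
public random bonus. After this perturbation, the dual of the regression
problem depends on only $\widetilde O(1/\epsilon)$ features in each small ball
near the optimum, and one block of agents can identify them. An accelerated
method needs $\widetilde O(\epsilon^{-1/3})$ such balls.

We also prove that the cubic rate is the right one. Any protocol whose
messages are shorter than $d/\mathrm{poly}(D/M)$ bits has excess risk
$\Omega((M/D)^3)$ on some noiseless instance, however its messages are encoded
and however many samples it has.

Section~\ref{sec:prelim} fixes the model and notation.
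Section~\ref{sec:finite} gives the generalization bound and the
single-vector protocol. Section~\ref{sec:shortlist} presents the shortlist
protocol, its guarantee, and the lower bounds. The supporting proofs are in
the appendices.

\subsection{Related Work}

The closest work is \citet{source}, from which we take the finite-sample
setting and the use of one public sketch. In the population model of
\citet{krr}, \citet{rates} and \citet{pal} prove lower bounds for agents that
minimize their own loss exactly, and \citet{networks} optimize the graph and
the feature allocation. Here the path and the allocation are given, and we
optimize the protocol.

Learning from partitioned features is also studied in distributed
optimization. \citet{bellet} run the Frank--Wolfe method across machines, and
\citet{clz} prove round lower bounds for a restricted class of algorithms.
Our threshold rule adapts the lazy conditional gradient idea of \citet{bpz}.
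Because our agents act only once, a covered path is closer to a multi-pass
streaming algorithm whose memory is the message. For the related minimum
enclosing ball problem, \citet{chw} use $\widetilde O(1/\epsilon)$ passes and
$\widetilde O(\epsilon^{-2})$ space.

The principle that solving a problem inside small balls allows extra
acceleration is due to \citet{ball}. The exponent $1/3$ already appears in
bounds of \citet{ballgame} for maxima of smooth functions and for minimum
enclosing balls. See \citet{ks} and \citet{kos} for related query bounds for
matrix games. These works count oracle queries or running time. Our task is to
reach this exponent when the whole state must fit in a short message and
features are duplicated among agents in unknown ways, and to output a
coefficient vector. Our outer loop is an accelerated proximal point method
\citep{guler} in the form analyzed by \citet{luochen}.

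Our sketching analysis follows the approach of \citet{pw15} to constrained
least squares, and our inner solver is the iterative Hessian sketch of
\citet{pw16}. The bound on near-ties under exponential shifts comes from graph
decomposition \citep{mpx,mpvx}. The depth lower bound hides the telescoping
features of \citet{krr} in a pointer-chasing problem. The round-by-round
analysis of that problem is standard \citep{nw,yehudayoff,an}, and we include
the version we need. The other lower bound adapts those for convex aggregation
\citep{tsybakov} and sketched regression \citep{pw16} to bounded data.

\section{Preliminaries}\label{sec:prelim}

The sample consists of $m$ independent draws of $(x,y)\in\R^d\times\R$. Its
feature matrix is $X\in\R^{m\times d}$, with columns $X_\ell$, and its label
vector is also written $y$. For $f_\beta(x)=\beta^\top x$, the population and
empirical risks are
\[
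 \Risk(f_\beta)=\E(f_\beta(x)-y)^2,\qquad
 \EmpRisk(f_\beta)=\tfrac1m\norm{X\beta-y}^2 .
\]
Unmarked norms are Euclidean and logarithms are natural. The letter $C$
denotes a universal constant that may change from line to line, and $C_0,C_1$
are fixed, sufficiently large universal constants.

\subsection{Network and protocols}

Number the agents of a directed path $1,\dots,D$. Agent $t$ holds the features
$S_t\subseteq[d]$. In a \emph{protocol}, agent $t$ sees $X_{S_t}$, the labels,
public randomness, and one message from agent $t-1$. It sends one message to
agent $t+1$. It also chooses $w_t\in\R^d$ supported on $S_t$ and
$\theta_t\in\R$, which define its predictor
\begin{equation}\label{eq:predictor}
 f_t(x)=w_t^\top x+\theta_tf_{t-1}(x),\qquad f_0=0 .
\end{equation}
In our protocols an agent knows its position and the numerical parameters
below, but not the other agents' feature sets. If the path lies in a larger
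graph, our protocols ignore the other edges.

\subsection{Coverage}

\begin{assumption}[$M$-coverage]\label{ass:cover}
We have $D\ge M$, and each feature is held by at least one of any $M$
consecutive agents.
\end{assumption}

Put $K=\lfloor D/M\rfloor$ and split the first $KM$ agents into $K$
consecutive \emph{blocks} of size $M$.

\subsection{All-columns benchmarks}

\begin{assumption}[Boundedness]\label{ass:bounded}
Almost surely, $\norm{x}_\infty\le X_{\max}$ and $|y|\le Y_{\max}$.
\end{assumption}

Fix a radius $A>0$ and a failure probability $\delta\in(0,1)$, and set
\[
 \Risk^*=\min_{\norm\beta_1\le A}\Risk(f_\beta),\qquad B=AX_{\max},\qquad
 L=\log(40d/\delta).
\]
Let $S\in\R^{k\times m}$ be a public matrix with independent $N(0,1/k)$
entries, independent of the sample. The sketched risk is
$\SkRisk(f_\beta)=\frac1m\norm{S(X\beta-y)}^2$. Define $2d$ \emph{atoms} and a
\emph{target} in $\R^k$ by
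\[
 a_\ell=\frac{SX_\ell}{2X_{\max}\sqrt m},\qquad a_{d+\ell}=-a_\ell,\qquad
 b=\frac{Sy}{2B\sqrt m}.
\]
Every agent knows $b$ and the atoms of its own features. For $p\in\R^{2d}$
write $a(p)=\sum_ip_ia_i$ and $\beta(p)_\ell=A(p_\ell-p_{d+\ell})$. As $p$
ranges over probability vectors, $\beta(p)$ ranges over the $\ell_1$ ball of
radius $A$, and
\[
 \SkRisk(f_{\beta(p)})=8B^2Q(a(p)),\qquad\text{where }
 Q(u)=\tfrac12\norm{u-b}^2 .
\]
The sketched benchmark is thus the point $u^\star$ of
$\mathrm{conv}\{a_1,\dots,a_{2d}\}$ nearest to $b$. Let $Q^\star=Q(u^\star)$.

\section{Finite-sample analysis}\label{sec:finite}

We first reduce population risk to the optimization error in $Q$. We then
bound that error for a protocol whose messages are sketched predictions, and
combine the two statements. Both ingredients are proved in
Appendix~\ref{app:finite}. Let
\[
 \estat=(B+Y_{\max})^2\sqrt{\frac Lm},\qquad
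 \esk=B\sqrt{\frac{\Risk^*L}{k}}+\frac{B^2L}{k}.
\]
When $k\ge C_0(d+L)$, we redefine $\esk$ as the smaller of this value and
$\Risk^*(d+L)/k$.

\begin{theorem}[Generalization from the sketch]\label{thm:transfer}
Under Assumption~\ref{ass:bounded}, if $k\ge C_0L$, then with probability at
least $1-\delta/2$ over the sample and $S$:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\norm{a_i}\le1$ for all $i$, and $\norm b\le1+Y_{\max}/B$;
\item for every probability vector $p$,
\[
 \Risk(f_{\beta(p)})\le\Risk^*+16B^2\bigl(Q(a(p))-Q^\star\bigr)
 +C\estat+C\esk .
\]
\end{enumerate}
\end{theorem}

The \emph{lazy protocol} starts from $u_0=0$ and uses thresholds
$\vartheta_1=0$ and $\vartheta_j=16/(j(j+1))$ for $j\ge2$. Agent $t$ in block
$j$ finds the minimizer $u'$ of $Q$ over the convex hull of $u_{t-1}$ and its
own atoms. It sends
\[
 u_t=\begin{cases}u'&\text{if }Q(u_{t-1})-Q(u')\ge\vartheta_j,\\
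 u_{t-1}&\text{otherwise.}\end{cases}
\]
Agents after block $K$ forward what they receive. The convex weights that
produce $u_t$ give $w_t$ and $\theta_t$ in \eqref{eq:predictor}. By induction,
$f_t=f_{\beta(p)}$ and $u_t=a(p)$ for some probability vector $p$. Up to the
public factor $2B\sqrt m$, the message is the sketch of the agent's
prediction vector.

\begin{theorem}[Lazy path theorem]\label{thm:lazy-path}
Under Assumption~\ref{ass:cover}, if all atoms have norm at most $1$, then
$Q(u_D)-Q^\star\le16/(K+1)$.
\end{theorem}

\begin{theorem}[Finite-sample theorem for the lazy protocol]
\label{thm:lazy-main}
Under Assumptions~\ref{ass:cover} and~\ref{ass:bounded}, if $k\ge C_0L$, then
with probability at least $1-\delta$ the lazy protocol satisfies
\[
 \Risk(f_D)\le\Risk^*+256B^2\frac MD+C\estat+C\esk .
\]
\end{theorem}

In the range $k\gtrsim d$ where \eqref{eq:source} applies, the compression
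term drops from $\Risk^*\sqrt{d/k}$ to at most $\Risk^*d/k$, so it still
vanishes for noiseless data. The theorem also applies when $d$ is far larger
than both $k$ and $m$, and when the covariance is singular.

\begin{proof}
On the event of Theorem~\ref{thm:transfer}, part (i) lets us apply
Theorem~\ref{thm:lazy-path}. Substitute its bound in part (ii) and use
$K+1\ge D/M$.
\end{proof}

\section{Shortlist protocol}\label{sec:shortlist}

We now minimize the same function $Q$ with far fewer blocks. Fix an accuracy
$\epsilon\in(0,1]$. A \emph{word} consists of
$O(\log(dkL(1+Y_{\max}/B)/\epsilon))$ bits. All numbers sent in this section
are rounded to words, so that the upper bound can be compared with a lower
bound on bits.

\subsection{Protocol and scores}\label{sec:protocol}

Let $\xi_1,\dots,\xi_{2d}$ be public independent exponential variables of mean
$1$. At scale $\mu>0$, define the \emph{score} of atom $i$ at $u\in\R^k$ and
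the dual objective by
\[
 \sigma_i(u)=\ip{a_i}{b-u}+\mu\xi_i,\qquad
 F_\mu(u)=\tfrac12\norm u^2+\max_i\sigma_i(u).
\]
The function $F_\mu$ is $1$-strongly convex. Write $u^\mu$ for its minimizer,
and write
\[
 J_\tau(z)=\argmin_u\Bigl\{F_\mu(u)+\frac\tau2\norm{u-z}^2\Bigr\}
\]
for its proximal map. Let $\mu_*$ be the power of two in
$(\epsilon/(32L),\,\epsilon/(16L)]$, and let $s=\lceil C_1L^2/\mu_*\rceil$.

\begin{definition}[Shortlist]
Round the scores $\sigma_i(q)$ to the nearest multiple of $\mu$ and rank them
in decreasing order, breaking ties by index. The \emph{shortlist at $q$}
consists of the first $\min\{s,2d\}$ indices.
\end{definition}

One block computes a shortlist. The message carries $q$ and the best distinct
indices seen so far, with their rounded scores, and each agent merges in its
own atoms. Duplicated features do not affect the result.

The \emph{shortlist protocol} starts from $u=0$ and runs as follows.
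\begin{enumerate}[leftmargin=2em]
\item For $\mu=1,\frac12,\frac14,\dots,\mu_*$, run a \emph{stage}. Set
$T=\lceil(L/\mu)^{1/3}\rceil$, $\lambda=T(T+2)$ and $v=u$. Then repeat the
following update of $(u,v)$ to $(u^+,v^+)$ a total of
$\lceil T\log_2(64L/\mu)\rceil$ times:
\begin{equation}\label{eq:step}
 z=\frac{(T+1)u+v}{T+2},\qquad u^+=J_\lambda(z),\qquad v^+=u^++T(u^+-u).
\end{equation}
The point $J_\lambda(z)$ is computed approximately from shortlists, by
Lemma~\ref{lem:prox}.
\item Compute the shortlist at the final $u$. By Lemma~\ref{lem:list}, find a
probability vector $p$ on it that minimizes $Q(a(p))$ to within $\mu_*$.
\item Use one more block to install $f_{\beta(p)}$. The message carries $p$
and a checklist, and the first holder of each listed feature $\ell$ gives it
weight $\beta(p)_\ell$. All other local weights on the path are zero, and
every $\theta_t$ equals $1$.
\end{enumerate}
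The current state and loop counters travel in the message. Any computation
that needs no further atoms is done by the last agent of a block.

\subsection{Shortlists describe the objective locally}

Without the shifts $\xi_i$, any number of atoms could be nearly tied for the
top score. The shifts prevent this simultaneously at all points near
$u^\star$, including points that the protocol chooses adaptively. The proof is
in Appendix~\ref{app:shortlist}.

\begin{lemma}[Shortlists contain all nearby maximizers]\label{lem:shortlist}
Fix $b$ and atoms of norm at most $1$. With probability at least $1-2e^{-L}$
over $\xi$, the following holds at every scale $\mu$ of the protocol. If
$\norm{q-u^\star}\le5\sqrt{\mu L}$ and $\norm{u-q}\le\mu$, then the shortlist
at $q$ contains every index that maximizes $\sigma_i(u)$.
\end{lemma}

A stage starts at distance $O(\sqrt{\mu L})$ from its optimum, and a shortlist
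describes $F_\mu$ exactly on a ball of radius $\mu$. Ball acceleration uses a
number of balls of about the ratio of these lengths to the power $2/3$. This
is $(L/\mu)^{1/3}$, which explains the choice of $T$.

\subsection{Main guarantees for the shortlist protocol}

The next theorem replaces Theorem~\ref{thm:lazy-path}. It is also proved in
Appendix~\ref{app:shortlist}.

\begin{theorem}[Shortlist path theorem]\label{thm:short-path}
Suppose Assumption~\ref{ass:cover} holds, the atoms and target satisfy
Theorem~\ref{thm:transfer}(i), and
\begin{equation}\label{eq:K}
 K\ge C_0L^{2/3}\epsilon^{-1/3}\log^3(L/\epsilon).
\end{equation}
Then the shortlist protocol sends $O(k+L^6/\epsilon^2)$ words per message.
With probability at least $1-\delta/2$, it ends with $f_D=f_{\beta(p)}$ for a
probability vector $p$ with $Q(a(p))-Q^\star\le\epsilon/8$.
\end{theorem}

\begin{theorem}[Finite-sample theorem for the shortlist protocol]
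\label{thm:main}
Suppose Assumptions~\ref{ass:cover} and~\ref{ass:bounded} hold, $k\ge C_0L$,
and $K$ satisfies \eqref{eq:K}. The shortlist protocol sends
$O(k+L^6/\epsilon^2)$ words per message, and with probability at least
$1-\delta$,
\[
 \Risk(f_D)\le\Risk^*+2B^2\epsilon+C\estat+C\esk .
\]
\end{theorem}

\begin{corollary}[A budget of $O(k)$ words]\label{cor:main}
Under Assumptions~\ref{ass:cover} and~\ref{ass:bounded}, for every $k\ge1$
there is a protocol with $O(k)$ words per message such that, with probability
at least $1-\delta$,
\[
 \Risk(f_D)-\Risk^*\le C(B+Y_{\max})^2
 \left(L^2\Bigl(\frac MD\Bigr)^3\log^9\frac{2D}{M}
 +\sqrt{\frac Lm}+\frac{L^3}{\sqrt k}\right).
\]
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on a sample and sketch in the event of Theorem~\ref{thm:transfer}.
The protocol's remaining randomness is independent of them, so
Theorem~\ref{thm:short-path} applies. Substitute its bound in
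Theorem~\ref{thm:transfer}(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take $\epsilon=C'\max\{L^2\log^9(2K)/K^3,\ L^3/\sqrt k\}$ for a large constant
$C'$. If $\epsilon>1$, the zero predictor satisfies the claim because its risk
is at most $Y_{\max}^2$. Otherwise $k\ge C_0L$, $L^6/\epsilon^2\le k$ and
$L/\epsilon\le K^3$. The right side of \eqref{eq:K} is then at most
$27C_0K/C'^{1/3}\le K$. Apply Theorem~\ref{thm:main}, using
$\Risk^*\le Y_{\max}^2$ and $D/(2M)\le K\le D/M$.
\end{proof}

\subsection{Comparison with arbitrary protocols}\label{sec:lower}

The next two theorems show that the exponents in Corollary~\ref{cor:main} are
sharp. Both take $A=X_{\max}=Y_{\max}=1$, and both are proved in
Appendix~\ref{app:lower}.

\begin{theorem}[Depth lower bound]\label{thm:lower-depth}
Let $D\ge M\ge2$, $\bar K=\lceil D/M\rceil$, $\nbit\ge1$ and
$d\ge C_0\bar K^6(\nbit+\log d)$. There is an $M$-covered allocation on a path
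of $D$ agents with the following property. For every sample size and every
randomized protocol with $\nbit$-bit messages, some distribution satisfying
Assumption~\ref{ass:bounded} has $\Risk^*=0$ and
\[
 \Pr\Bigl[\Risk(f_D)\ge\frac1{128\bar K^3}\Bigr]\ge\frac12 .
\]
\end{theorem}

Some bound on the message length is necessary here, since with
$\widetilde O(dk)$ bits the first block could forward every atom.

\begin{theorem}[Sample and sketch lower bound]\label{thm:lower-sketch}
Let $S$ be any random $k\times m$ matrix independent of the sample, let
$r=\min\{k,m\}$, and suppose $d\ge8\sqrt r$. For every randomized estimator
$\widehat\beta$ that depends only on $(S,X,Sy)$, some distribution satisfying
Assumption~\ref{ass:bounded} has
\[
 \Pr\Bigl[\Risk(f_{\widehat\beta})-\Risk^*\ge\frac1{256\sqrt r}\Bigr]
 \ge\frac17 .
\]
\end{theorem}

Taking $S=I_m$ gives $\Omega(1/\sqrt m)$ for every protocol. The bound
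$\Omega(1/\sqrt k)$ covers both of our protocols, the shared-sketch protocol
of \citet{source}, and row subsampling. Hence, once $d$ exceeds a fixed
polynomial in $k$ and $D/M$, the optimal worst-case excess risk of protocols
on a path that use a $k$-row sketch and $O(k)$-word messages is
\[
 \widetilde\Theta\bigl((M/D)^3+m^{-1/2}+k^{-1/2}\bigr).
\]

We have not optimized the logarithmic factors. We also do not know whether the
term $k^{-1/2}$ is necessary for protocols that are not based on one oblivious
sketch, or whether $M/D$ is optimal when each message must be a single
sketched prediction.

\begin{thebibliography}{99}\small

\bibitem[Assadi and N(2021)]{an}
S.~Assadi and V.~N. Graph streaming lower bounds for parameter estimation and
property testing via a streaming XOR lemma. \emph{STOC}, 2021.

\bibitem[Bateni et~al.(2026a)]{source}
M.~Bateni, Z.~Hadizadeh, M.~Hajiaghayi, M.~JafariRaviz, and S.~Taherijam.
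Finite-sample and communication-efficient networked information aggregation.
arXiv:2611.11032, 2026.

\bibitem[Bateni et~al.(2026b)]{rates}
M.~Bateni, Z.~Hadizadeh, M.~Hajiaghayi, M.~JafariRaviz, and S.~Taherijam.
Optimal rates for agentic networked information aggregation.
arXiv:2609.05318, 2026.

\bibitem[Bateni et~al.(2026c)]{networks}
M.~Bateni, Z.~Hadizadeh, M.~Hajiaghayi, M.~JafariRaviz, and S.~Taherijam.
Optimal networks for agentic information aggregation. arXiv:2609.35537, 2026.

\bibitem[Bellet et~al.(2014)]{bellet}
A.~Bellet, Y.~Liang, A.~Bagheri Garakani, M.-F. Balcan, and F.~Sha.
A distributed Frank--Wolfe algorithm for communication-efficient sparse
learning. arXiv:1404.2644, 2014.

\bibitem[Braun et~al.(2017)]{bpz}
G.~Braun, S.~Pokutta, and D.~Zink. Lazifying conditional gradient algorithms.
\emph{ICML}, 2017.

\bibitem[Carmon et~al.(2020)]{ball}
Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and
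K.~Tian. Acceleration with a ball optimization oracle. \emph{NeurIPS}, 2020.

\bibitem[Carmon et~al.(2023)]{ballgame}
Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. A whole new ball game: A
primal accelerated method for matrix games and minimizing the maximum of
smooth functions. arXiv:2311.10886, 2023.

\bibitem[Chen et~al.(2016)]{clz}
Z.~Chen, L.~Luo, and Z.~Zhang. Communication lower bounds for distributed
convex optimization: Partition data on features. arXiv:1612.00599, 2016.

\bibitem[Clarkson et~al.(2010)]{chw}
K.~Clarkson, E.~Hazan, and D.~Woodruff. Sublinear optimization for machine
learning. arXiv:1010.4408, 2010.

\bibitem[G\"uler(1992)]{guler}
O.~G\"uler. New proximal point algorithms for convex minimization.
\emph{SIAM J. Optim.}, 1992.

\bibitem[Karmarkar et~al.(2026)]{kos}
I.~Karmarkar, L.~O'Carroll, and A.~Sidford. Solving matrix games with
near-optimal matvec complexity. arXiv:2601.02347, 2026.

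\bibitem[Kearns et~al.(2026)]{krr}
M.~Kearns, A.~Roth, and E.~Ryu. Networked information aggregation via machine
learning. \emph{SODA}, 2026. arXiv:2507.09683.

\bibitem[Kornowski and Shamir(2024)]{ks}
G.~Kornowski and O.~Shamir. The oracle complexity of simplex-based matrix
games. arXiv:2412.06990, 2024.

\bibitem[Ledoux and Talagrand(1991)]{lt}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer,
1991.

\bibitem[Liaw et~al.(2017)]{lmpv}
C.~Liaw, A.~Mehrabian, Y.~Plan, and R.~Vershynin. A simple tool for bounding
the deviation of random matrices on geometric sets. \emph{Geometric Aspects of
Functional Analysis}, 2017.

\bibitem[Luo and Chen(2022)]{luochen}
H.~Luo and L.~Chen. From differential equation solvers to accelerated
first-order methods for convex optimization. \emph{Math. Program.}, 2022.

\bibitem[Miller et~al.(2013)]{mpx}
G.~Miller, R.~Peng, and S.~C. Xu. Parallel graph decompositions using random
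shifts. \emph{SPAA}, 2013.

\bibitem[Miller et~al.(2015)]{mpvx}
G.~Miller, R.~Peng, A.~Vladu, and S.~C. Xu. Improved parallel algorithms for
spanners and hopsets. \emph{SPAA}, 2015.

\bibitem[Nisan and Wigderson(1993)]{nw}
N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited.
\emph{SIAM J. Comput.}, 1993.

\bibitem[Pal(2026)]{pal}
A.~Pal. Optimal lower bounds for networked information aggregation.
arXiv:2608.15472, 2026.

\bibitem[Pilanci and Wainwright(2015)]{pw15}
M.~Pilanci and M.~Wainwright. Randomized sketches of convex programs with
sharp guarantees. \emph{IEEE Trans. Inform. Theory}, 2015.

\bibitem[Pilanci and Wainwright(2016)]{pw16}
M.~Pilanci and M.~Wainwright. Iterative Hessian sketch: Fast and accurate
solution approximation for constrained least-squares. \emph{JMLR}, 2016.

\bibitem[Tsybakov(2003)]{tsybakov}
A.~Tsybakov. Optimal rates of aggregation. \emph{COLT}, 2003.

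\bibitem[Yehudayoff(2020)]{yehudayoff}
A.~Yehudayoff. Pointer chasing via triangular discrimination.
\emph{Combin. Probab. Comput.}, 2020.

\end{thebibliography}

\appendix

\section{Deferred proofs for the finite-sample analysis}\label{app:finite}

\subsection{Proof of the generalization theorem}

We use two known results.

\begin{fact}[{\citealp[Theorem~C.2]{krr}, as stated in
\citealp[Theorem~3.1]{source}}]\label{fact:uc}
Under Assumption~\ref{ass:bounded}, with probability at least $1-\delta/4$,
$|\Risk(f_\beta)-\EmpRisk(f_\beta)|\le C\estat$ for all $\norm\beta_1\le A$.
\end{fact}

\begin{fact}[Matrix deviation; \citealp{lmpv}]\label{fact:dev}
Let $G$ have $n$ rows and independent $N(0,1/n)$ entries. Let $\mathcal T$ be
a fixed bounded symmetric set, let $g$ be a standard Gaussian vector, and let
$t\ge0$. With probability at least $1-2e^{-t}$,
\[
 \sup_{h\in\mathcal T}\bigl|\norm{Gh}-\norm h\bigr|\le
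 \frac C{\sqrt n}\Bigl(\E\sup_{h\in\mathcal T}\ip gh
 +\sqrt t\sup_{h\in\mathcal T}\norm h\Bigr).
\]
In particular, if $V$ is a fixed subspace and $n\ge C(\dim V+t)$, then with
the same probability
\begin{equation}\label{eq:ose}
 \tfrac34\norm h^2\le\norm{Gh}^2\le\tfrac32\norm h^2
 \qquad\text{for all }h\in V.
\end{equation}
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Fix a sample in the event of Fact~\ref{fact:uc}. Let $\widehat\beta$ minimize
$\EmpRisk$ over the $\ell_1$ ball of radius $A$, and put
$r=(y-X\widehat\beta)/\sqrt m$. Then $\norm r\le Y_{\max}$ and
\begin{equation}\label{eq:r}
 \norm r^2\le\Risk^*+C\estat .
\end{equation}
The set $\mathcal T=\{X\beta/\sqrt m:\norm\beta_1\le2A\}$ is the convex hull
of $2d$ vectors of norm at most $2B$, so its Gaussian width is at most
$2B\sqrt{2L}$. Let $P$ be the orthogonal projection onto $r^\perp$, and let
$g=PS^\top Sr$. The matrix $SP$ is independent of $Sr$. Given $Sr$, the vector
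$g$ is therefore centered Gaussian with covariance $\norm{Sr}^2P/k$.

By Fact~\ref{fact:dev}, and a Gaussian tail bound at the $2d$ generators of
$\mathcal T$, the following hold except with probability $(4+2d)e^{-L}$:
\begin{equation}\label{eq:events}
 \sup_{h\in\mathcal T}\bigl|\norm{Sh}-\norm h\bigr|\le CB\sqrt{\tfrac Lk},
 \quad
 \tfrac34\norm r^2\le\norm{Sr}^2\le\tfrac32\norm r^2,
 \quad
 \sup_{h\in\mathcal T}\ip gh\le CB\norm r\sqrt{\tfrac Lk}.
\end{equation}
Let $P_X$ project onto the column space of $X$. If $k\ge C_0(d+L)$, then
except with further probability $3e^{-L}$, the matrix $S$ satisfies
\eqref{eq:ose} on that space and, by a chi-squared tail bound,
$\norm{P_Xg}^2\le C\norm r^2(d+L)/k$. These failure probabilities sum to at
most $9de^{-L}\le\delta/4$.

Since $k\ge C_0L$, the first bound in \eqref{eq:events} gives
$A\norm{SX_\ell}/\sqrt m\le2B$, that is, $\norm{a_i}\le1$. Also
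$\norm b\le1+\norm{Sr}/(2B)\le1+Y_{\max}/B$. This proves (i).

For (ii), write $\beta=\beta(p)$, $h=X(\beta-\widehat\beta)/\sqrt m\in\mathcal
T$, and $\gamma=8B^2(Q(a(p))-Q^\star)$. The empirical excess risk is
\[
 \mathcal E:=\EmpRisk(f_\beta)-\EmpRisk(f_{\widehat\beta})
 =\norm h^2-2\ip rh ,
\]
and $\ip rh\le0$ by the optimality of $\widehat\beta$. Split $h$ into its
component along $r$ and $Ph$. Since $\norm{Sr}^2\ge\frac12\norm r^2$ and
$\ip rh\le0$, this gives $\ip{Sr}{Sh}\le\frac12\ip rh+\ip gh$. Hence
\[
 \gamma\ge\SkRisk(f_\beta)-\SkRisk(f_{\widehat\beta})
 =\norm{Sh}^2-2\ip{Sr}{Sh}\ge\norm{Sh}^2-\ip rh-2\ip gh ,
\]
which rearranges to
\begin{equation}\label{eq:basic}
 \tfrac12\mathcal E\le\gamma+\bigl(\tfrac12\norm h^2-\norm{Sh}^2\bigr)
 +2\ip gh .
\end{equation}
By \eqref{eq:events}, the last two terms sum to at most
$CB^2L/k+CB\norm r\sqrt{L/k}$. If $k\ge C_0(d+L)$, their sum is also at most
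\[
 -\tfrac14\norm h^2+2\norm{P_Xg}\norm h\le4\norm{P_Xg}^2
 \le C\norm r^2(d+L)/k .
\]
Now apply \eqref{eq:r}. In the first case use
$B\sqrt{\estat L/k}\le\estat+B^2L/k$, and in the second use $(d+L)/k\le1$.
We get $\mathcal E\le2\gamma+C\estat+C\esk$. Finally,
$\Risk(f_\beta)\le\norm r^2+\mathcal E+C\estat$ by Fact~\ref{fact:uc}, and
(ii) follows from \eqref{eq:r}.
\end{proof}

\subsection{Proof of the lazy path theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lazy-path}]
The value $Q(u_t)$ never increases. Let $E_j=Q(u_{jM})-Q^\star$. We show by
induction that $E_j\le16/(j+1)$.

Write $u^\star=a(p^\star)$ for a probability vector $p^\star$. Then
\[
 \sum_ip^\star_iQ(a_i)=Q^\star+\tfrac12\sum_ip_i^\star\norm{a_i-u^\star}^2
 \le Q^\star+\tfrac12 .
\]
So some atom has $Q(a_i)\le Q^\star+\frac12$. An agent in the first block
holds it, and $\vartheta_1=0$. Thus $E_1\le\frac12$.

Let $j\ge2$. If some agent in block $j$ updates, then
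$E_j\le16/j-\vartheta_j=16/(j+1)$. Otherwise every agent in the block receives
and sends the same vector $u$. By convexity,
$E_j\le\ip{b-u}{u^\star-u}$, so some atom satisfies $\ip{b-u}{a_i-u}\ge E_j$.
An agent holding that atom declined to update. With $\alpha=2/(j+1)$ and
$\norm{a_i-u}\le2$, this implies
\[
 \vartheta_j>Q(u)-Q\bigl(u+\alpha(a_i-u)\bigr)\ge\alpha E_j-2\alpha^2 .
\]
Therefore $E_j<8/j+4/(j+1)\le16/(j+1)$.
\end{proof}

\section{Deferred proofs for the shortlist protocol}\label{app:shortlist}

Throughout this appendix the atoms and target are fixed and satisfy
Theorem~\ref{thm:transfer}(i). In particular, every score is $1$-Lipschitz.

\subsection{Proof of the shortlist lemma}

\begin{fact}[{Dual Sudakov inequality; \citealp[Section~3.3]{lt}}]
\label{fact:sudakov}
Let $\norm\cdot_*$ be a seminorm on $\R^k$ and $g$ a standard Gaussian vector.
A Euclidean ball of radius $R$ can be covered by at most
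$\exp\bigl(CR^2(\E\norm g_*)^2/\mu^2\bigr)$ balls of radius $\mu$ in
$\norm\cdot_*$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:shortlist}]
Assume $s<2d$, since otherwise the shortlist contains every index. Fix a scale
$\mu$ and a point $q'$. The variables $\sigma_i(q')/\mu$ are independent
shifted exponentials. Condition on the set of the $s$ largest, and on the
values of all the others. Let $t$ be the largest of those other values. The
top $s$ variables are then independent, each conditioned to exceed $t$. By
memorylessness, each exceeds $t+5$ with probability at least $e^{-5}$. Hence
\begin{equation}\label{eq:ties}
 \Pr[\text{more than $s$ scores at $q'$ are within $5\mu$ of the maximum}]
 \le(1-e^{-5})^s .
\end{equation}

Apply Fact~\ref{fact:sudakov} to $\norm h_*=\max_i|\ip{a_i}h|$, for which
$\E\norm g_*\le\sqrt{2L}$. The ball of radius $5\sqrt{\mu L}$ around $u^\star$
has a $\mu$-net in this seminorm of size at most $\exp(CL^2/\mu)$. The net
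does not depend on $\xi$. Since $s\ge C_1L^2/\mu$, the event in
\eqref{eq:ties} occurs at some net point with probability at most
$e^{-L/\mu}$. The sum of these bounds over $\mu=1,\frac12,\dots$ is at most
$2e^{-L}$.

Suppose none of these events occurs. Moving from $q$ to its net point changes
each score by at most $\mu$, so at most $s$ scores at $q$ are within $3\mu$ of
the maximum. If $i$ is a maximizer at $u$ and $\norm{u-q}\le\mu$, then
$\sigma_i(q)$ is within $2\mu$ of the maximum at $q$. Rounding changes a score
by at most $\mu/2$, so every index ranked ahead of $i$ is within $3\mu$ of
that maximum. The rank of $i$ is therefore at most $s$.
\end{proof}

From now on we assume the event of Lemma~\ref{lem:shortlist} and the event
$\max_i\xi_i\le L$. The latter fails with probability at most $2de^{-L}$.

\begin{lemma}[Effect of the shifts]\label{lem:perturb}
We have $u^\mu=a(p^\mu)$ for a probability vector $p^\mu$ supported on the
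maximizers of $\sigma_i(u^\mu)$. Moreover, $Q(u^\mu)-Q^\star\le\mu L$ and
$\norm{u^\mu-u^\star}^2\le\mu L$.
\end{lemma}

\begin{proof}
The first statement is the condition $0\in\partial F_\mu(u^\mu)$. It implies
$\sum_ip_i^\star\sigma_i(u^\mu)\le\sum_ip^\mu_i\sigma_i(u^\mu)$, where
$u^\star=a(p^\star)$. Since $0\le\xi_i\le L$,
\[
 \ip{b-u^\mu}{u^\star-u^\mu}\le\mu L .
\]
The left side is at least $Q(u^\mu)-Q^\star$ by convexity. Adding the
optimality condition $\ip{b-u^\star}{u^\mu-u^\star}\le0$ to the display gives
the distance bound.
\end{proof}

\subsection{Optimization on a shortlist}

Call a quantity \emph{polynomial} if its magnitude is at most a fixed power of
$dkL(1+Y_{\max}/B)/\epsilon$. In particular, $s$ is polynomial. A word holds a
polynomial quantity on a fixed dyadic grid, whose spacing can be any
prescribed inverse polynomial.

Sending the atoms of a shortlist would take $sk$ words. A second, smaller
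sketch reduces this to $O(k+s^2)$.

\begin{lemma}[Quadratic minimization on a list]\label{lem:list}
Let $I$ be a nonempty list of at most $s$ indices, carried in the message, and
let $\mathcal P_I$ be the set of probability vectors on $I$. Let
\[
 \phi(p)=\tfrac\alpha2\norm{a(p)}^2+\textstyle\sum_{i\in I}c_ip_i ,
\]
where $\alpha\in(0,1]$ is known and each $c_i$ is polynomial and computable by
every holder of $a_i$. Let $\zeta\in(0,\frac12]$ with $1/\zeta$ polynomial.
Then $O(\log(1/\zeta))$ blocks, using $O(k+s^2)$ words per message, find
$p\in\mathcal P_I$ with $\phi(p)\le\min_{\mathcal P_I}\phi+\zeta$. Given the
past, the procedure fails with probability at most $2e^{-s}$.
\end{lemma}

\begin{proof}
Draw a fresh public Gaussian matrix $G$ with $Cs$ rows and $k$ columns. By
Fact~\ref{fact:dev}, it satisfies \eqref{eq:ose} on the span of the listed
atoms, except with probability $2e^{-s}$. One block writes $Ga_i$ and $c_i$
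into the message for each $i\in I$. Start from the vertex with the smallest
recorded $c_i$. Its suboptimality is at most $1$.

Given the current $p$, one block accumulates $a(p)$, with a checklist ensuring
that each atom is added once. The next block records
$\nabla_i\phi(p)=\alpha\ip{a_i}{a(p)}+c_i$ for each $i\in I$. Its last agent
replaces $p$ by a minimizer over $\mathcal P_I$ of
\[
 \psi(p')=\ip{\nabla\phi(p)}{p'-p}+\alpha\norm{Ga(p'-p)}^2 .
\]
By \eqref{eq:ose}, $\phi(p')-\phi(p)\le\psi(p')$ for all
$p'\in\mathcal P_I$. If $\bar p$ minimizes $\phi$, then \eqref{eq:ose} also
gives
\[
 \psi\bigl(p+\tfrac13(\bar p-p)\bigr)
 \le\tfrac13\ip{\nabla\phi(p)}{\bar p-p}+\tfrac\alpha6\norm{a(\bar p-p)}^2
 =\tfrac13\bigl(\phi(\bar p)-\phi(p)\bigr).
\]
In exact arithmetic, each step thus multiplies the suboptimality by at most
$2/3$.

All transmitted quantities are polynomial, and each accumulated sum has at
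most $s$ terms. With a fine enough grid, the computed $\psi$ is within
$\zeta/24$ of the true one on all of $\mathcal P_I$, and rounding its
minimizer to a grid point of $\mathcal P_I$ changes $\phi$ by at most
$\zeta/12$. A step then takes suboptimality $E$ to at most
$\frac23E+\zeta/6$, which is below $\zeta$ after $O(\log(1/\zeta))$ steps.
\end{proof}

\begin{lemma}[Refining a proximal point]\label{lem:refine}
Let $\tau\ge1$ and $0<\eta\le\mu/2$, with $\tau$, $\norm z$ and $1/\eta$
polynomial. Suppose the message determines $z$, $\tau$ and a point $q$ with
$\norm{q-u^\star}\le5\sqrt{\mu L}$ and $\norm{q-J_\tau(z)}\le\mu$. Then
$O(\log(1/\eta))$ blocks compute a grid point within $\eta$ of $J_\tau(z)$,
unless the one call to Lemma~\ref{lem:list} fails.
\end{lemma}

\begin{proof}
Compute the shortlist $I$ at $q$, and define
\[
 u(p)=\frac{\tau z+a(p)}{1+\tau},\qquad
 \phi(p)=\frac{\norm{\tau z+a(p)}^2}{2(1+\tau)}
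 -\sum_{i\in I}p_i\bigl(\ip{a_i}b+\mu\xi_i\bigr).
\]
The optimality condition for $J_\tau(z)$ says that $J_\tau(z)=u(\bar p)$ for a
probability vector $\bar p$ supported on the maximizers of the scores at
$J_\tau(z)$. By Lemma~\ref{lem:shortlist}, $\bar p\in\mathcal P_I$. Since
$\nabla_i\phi(p)=-\sigma_i(u(p))$, the vector $\bar p$ minimizes $\phi$ on
$\mathcal P_I$. For every $p\in\mathcal P_I$ it follows that
\[
 \phi(p)-\phi(\bar p)\ge\frac{\norm{a(p-\bar p)}^2}{2(1+\tau)}
 \ge\tfrac12\norm{u(p)-J_\tau(z)}^2 .
\]
Up to an additive constant, $\phi$ has the form in Lemma~\ref{lem:list} with
$\alpha=1/(1+\tau)$. Taking $\zeta=\eta^2/8$ gives $p$ with
$\norm{u(p)-J_\tau(z)}\le\eta/2$. One more block computes $u(p)$ to within
$\eta/2$.
\end{proof}

A proximal point may be much farther than $\mu$ from $z$. We reach it by
lowering $\tau$ gradually.

\begin{lemma}[Cost of a proximal step]\label{lem:prox}
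Suppose $\norm{z-u^\mu}\le\sqrt{10\mu L}$, $\lambda$ is an integer in
$[1,12L/\mu]$, and $0<\eta\le\mu/2$ with $1/\eta$ polynomial. Let
$\rho=\norm{J_\lambda(z)-z}$. If no call to Lemma~\ref{lem:list} fails, then
\[
 O\bigl((1+\rho/\mu)\log(L/\mu)\log(1/\eta)\bigr)
\]
blocks compute a grid point within $\eta$ of $J_\lambda(z)$.
\end{lemma}

\begin{proof}
Let $\rho(\tau)=\norm{J_\tau(z)-z}$. We use four standard properties of
proximal maps.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $J_\tau$ is nonexpansive and fixes $u^\mu$.
\item $\rho(\tau)$ is nonincreasing in $\tau$. To see this, add the two
inequalities expressing the optimality of $J_\tau(z)$ and $J_{\tau'}(z)$.
\item $\rho(\tau)\le\norm g/\tau$ for all $g\in\partial F_\mu(z)$, by the
monotonicity of $\partial F_\mu$.
\item $\norm{J_{\tau'}(z)-J_\tau(z)}\le(\tau/\tau'-1)\rho(\tau)$ for
$\tau'\le\tau$. Indeed, $u=J_\tau(z)$ satisfies
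$u=J_{\tau'}\bigl(u+\frac\tau{\tau'}(z-u)\bigr)$, and (a) applies.
\end{enumerate}
By (a) and Lemma~\ref{lem:perturb}, the point $z$ and every point within
$\eta$ of some $J_\tau(z)$ lie within
$(\sqrt{10}+1+\frac12)\sqrt{\mu L}\le5\sqrt{\mu L}$ of $u^\star$. Every point
$q$ used below therefore meets the first condition of Lemma~\ref{lem:refine}.

Begin with $\tau=\lceil12L/\mu\rceil$. Since $\norm{u^\mu}\le1$, subgradients
at $z$ have norm at most $\norm z+1\le2+\sqrt{10L}\le6L$. By (c),
$\rho(\tau)\le\mu/2$, so Lemma~\ref{lem:refine} applies with $q=z$.

Now suppose we hold $q$ within $\eta$ of $J_\tau(z)$, where $\tau>\lambda$.
Put $\widehat\rho=\norm{q-z}+\mu$. By (b),
$\rho(\tau)\le\widehat\rho\le\rho+2\mu$. Choose a grid value $\tau'$ with
\[
 1+\frac{\mu}{4\widehat\rho}\le\frac\tau{\tau'}\le1+\frac\mu{2\widehat\rho},
\]
and replace it by $\lambda$ if it is less than $\lambda$. By (d),
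$\norm{q-J_{\tau'}(z)}\le\eta+\mu/2\le\mu$, so Lemma~\ref{lem:refine} gives a
point within $\eta$ of $J_{\tau'}(z)$. Each step except the last lowers
$\log\tau$ by at least $\mu/(5(\rho+2\mu))$. We reach $\lambda$ after
$O((1+\rho/\mu)\log(L/\mu))$ steps.
\end{proof}

\subsection{Acceleration and proof of the shortlist path theorem}

The cost in Lemma~\ref{lem:prox} grows with the step length $\rho$. The
potential that proves convergence also bounds the sum of the squared step
lengths.

\begin{lemma}[One stage]\label{lem:stage}
Suppose the stage at scale $\mu$ starts with $F_\mu(u)-F_\mu(u^\mu)\le2\mu L$
and no call to Lemma~\ref{lem:list} fails. Then it uses
$O((L/\mu)^{1/3}\log^3(L/\mu))$ blocks and ends with
$F_\mu(u)-F_\mu(u^\mu)\le\mu^2/8$.
\end{lemma}

\begin{proof}
Let $\Phi(u,v)=F_\mu(u)-F_\mu(u^\mu)+\frac12\norm{v-u^\mu}^2$. By strong
convexity, its initial value is at most $4\mu L$.

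\emph{An exact step.} In \eqref{eq:step}, put
$g=\lambda(z-u^+)\in\partial F_\mu(u^+)$. Direct substitution gives
\begin{equation}\label{eq:identities}
 T(v^+-v)=u^+-v^+-g,\qquad (T+2)(u^+-z)=(v^+-v)+(u^+-u).
\end{equation}
By convexity, the definition of $v^+$, and the first identity,
\begin{align*}
 F_\mu(u^+)-F_\mu(u)&\le\tfrac1T\ip g{v^+-u^+},\\
 \tfrac12\norm{v^+-u^\mu}^2-\tfrac12\norm{v-u^\mu}^2
 &=\tfrac1T\ip{u^+-v^+-g}{v^+-u^\mu}-\tfrac12\norm{v^+-v}^2 .
\end{align*}
Write $\Phi=\Phi(u,v)$ and $\Phi^+=\Phi(u^+,v^+)$. Adding these lines yields
\[
 \Phi^+-\Phi\le-\tfrac1T\ip g{u^+-u^\mu}
 +\tfrac1T\ip{u^+-v^+}{v^+-u^\mu}-\tfrac12\norm{v^+-v}^2 .
\]
For the two inner products we have
\begin{align*}
 \ip g{u^+-u^\mu}&\ge F_\mu(u^+)-F_\mu(u^\mu)+\tfrac12\norm{u^+-u^\mu}^2,\\
 2\ip{u^+-v^+}{v^+-u^\mu}
 &=\norm{u^+-u^\mu}^2-\norm{v^+-u^\mu}^2-T^2\norm{u^+-u}^2 .
\end{align*}
Thus $(1+\frac1T)\Phi^++\frac12\norm{v^+-v}^2+\frac T2\norm{u^+-u}^2\le\Phi$.
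With the second identity in \eqref{eq:identities}, this gives
\begin{equation}\label{eq:lyapunov}
 \Bigl(1+\frac1T\Bigr)\Phi^++\frac{T^2}4\norm{J_\lambda(z)-z}^2\le\Phi .
\end{equation}

\emph{Approximate steps.} Set $\kappa=\mu^2/(16(T+1))$ and
$\eta=\kappa/(5L(T+2))$. The protocol computes $u^+$ to accuracy $\eta$. The
resulting $v^+$ is an integer combination of grid points and has error at most
$(T+1)\eta$. Let $\Phi_t$ be the potential after $t$ computed steps, and let
$\rho_t=\norm{J_\lambda(z)-z}$ for the next step.

Suppose $\Phi_t\le5\mu L$. Then $u$, $v$ and their convex combination $z$ are
within $\sqrt{10\mu L}$ of $u^\mu$. Also $\lambda\le3T^2\le12L/\mu$, so
Lemma~\ref{lem:prox} applies. By \eqref{eq:lyapunov}, the exact $u^+$ and
$v^+$ are within $\sqrt{10\mu L}$ of $u^\mu$ as well. Within distance $1$ of
them, $\Phi$ is $5L$-Lipschitz in each argument. The errors therefore add at
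most $5L(T+2)\eta=\kappa$, and
\[
 \Phi_{t+1}\le\frac T{T+1}\Phi_t+\kappa,\qquad
 \frac{T^2}4\rho_t^2\le\Phi_t-\Phi_{t+1}+\kappa .
\]
By induction, $\Phi_t\le4\mu L(1+1/T)^{-t}+\mu^2/16\le5\mu L$ for all $t$.
Since $(1+1/T)^T\ge2$, after $n=\lceil T\log_2(64L/\mu)\rceil$ steps we have
$\Phi_n\le\mu^2/8$.

\emph{Counting blocks.} We have $n\kappa\le\mu L$ and $T^3\ge L/\mu$. Summing
the second inequality gives
\[
 \sum_{t<n}\rho_t^2\le\frac{20\mu L}{T^2}\le20T\mu^2 .
\]
Hence $\sum_{t<n}(1+\rho_t/\mu)\le2n+\sum_{t<n}\rho_t^2/\mu^2=O(n)$. Since
$\log(1/\eta)=O(\log(L/\mu))$, Lemma~\ref{lem:prox} bounds the number of
blocks by $O(T\log^3(L/\mu))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short-path}]
Suppose first that no call to Lemma~\ref{lem:list} fails. We check the
hypothesis of Lemma~\ref{lem:stage} at each scale. At $\mu=1$, the scores are
$1$-Lipschitz, so $F_1(0)-F_1(u^1)\le\norm{u^1}\le1$. At later scales,
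$F_\mu\le F_{2\mu}\le F_\mu+\mu L$. The output of the previous stage is thus
suboptimal for $F_\mu$ by at most $\mu^2/2+\mu L\le2\mu L$.

The last stage ends with $\norm{u-u^{\mu_*}}\le\mu_*/2$, by strong convexity.
By Lemmas~\ref{lem:shortlist} and~\ref{lem:perturb}, the shortlist at $u$
contains the support of $p^{\mu_*}$. Step~2 applies Lemma~\ref{lem:list} with
$\alpha=1$, $c_i=-\ip{a_i}b$ and $\zeta=\mu_*$. It returns $p$ with
\[
 Q(a(p))\le Q(u^{\mu_*})+\mu_*\le Q^\star+2\mu_*L\le Q^\star+\epsilon/8 .
\]
Step~3 makes $f_D=f_{\beta(p)}$.

The bounds on the stage costs grow geometrically, so the whole protocol uses
$O((L/\mu_*)^{1/3}\log^3(L/\mu_*))$ blocks. Since $L/\mu_*\le32L^2/\epsilon$,
this is at most $K$ under \eqref{eq:K}. A message holds a constant number of
vectors in $\R^k$, the vectors $Ga_i$ for one list, and $O(s)$ further words.
Its length is $O(k+s^2)=O(k+L^6/\epsilon^2)$ words. Numbers that do not fit in
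a word are clipped, so this bound holds on the failure events too.

The bound on the number of blocks is $O(s)$. A first failure of
Lemma~\ref{lem:list} must therefore occur within its first $O(s)$ calls, which
has probability $O(se^{-s})\le e^{-L}$. Together with the two events on $\xi$,
the total failure probability is at most $(2d+3)e^{-L}\le\delta/2$.
\end{proof}

\section{Deferred proofs for the lower bounds}\label{app:lower}

\subsection{Proof of the depth lower bound}

Let $n=2\bar K-1$ and $N=\lfloor d/(n+1)\rfloor$. Let $\pi_1,\dots,\pi_n$ be
permutations of $[N]$, and define pointers by $v_0=1$ and
$v_j=\pi_j(v_{j-1})$. To draw an example, take independent uniform signs
$z_{j,v}$ for $0\le j\le n$ and $v\in[N]$, and set
\[
 x_{j,v}=\frac{z_{j,v}-z_{j+1,\pi_{j+1}(v)}}2\quad(j<n),\qquad
 x_{n,v}=\frac{z_{n,v}}2,\qquad y=\frac{z_{0,v_0}}{2(n+1)} .
\]
Any remaining features are zero and are given to every agent. The data are
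bounded by $1$. Since $y=\frac1{n+1}\sum_{j=0}^nx_{j,v_j}$, we have
$\Risk^*=0$ for $A=1$.

Agents $t\equiv1\pmod M$ hold all $x_{j,v}$ with $j$ odd, and the other agents
hold all $x_{j,v}$ with $j$ even. This allocation is $M$-covered. Write
$\mathbf e_v$ for the $v$th standard basis vector of $\R^N$.

\begin{lemma}[Low risk reveals the last pointer]\label{lem:reveal}
For a coefficient vector $\beta$, let $\phi_j=(n+1)(\beta_{j,v})_{v\in[N]}$.
If $\Risk(f_\beta)\le1/(128\bar K^3)$, then
$\norm{\phi_n-\mathbf e_{v_n}}\le\frac12$.
\end{lemma}

\begin{proof}
Let $\Pi_j$ be the permutation matrix with
$\Pi_j\mathbf e_v=\mathbf e_{\pi_j(v)}$. Put $h_0=\phi_0-\mathbf e_{v_0}$ and
$h_j=\phi_j-\Pi_j\phi_{j-1}$ for $j\ge1$. Then
$2(n+1)(f_\beta(x)-y)=\sum_{j,v}h_{j,v}z_{j,v}$, so
$\sum_j\norm{h_j}^2=4(n+1)^2\Risk(f_\beta)$. Moreover,
$\phi_j-\mathbf e_{v_j}=h_j+\Pi_j(\phi_{j-1}-\mathbf e_{v_{j-1}})$. Each
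$\Pi_j$ is an isometry, so
\[
 \norm{\phi_n-\mathbf e_{v_n}}\le\sum_{j=0}^n\norm{h_j}
 \le2(n+1)^{3/2}\sqrt{\Risk(f_\beta)}\le\tfrac12 .\qedhere
\]
\end{proof}

Now draw the permutations independently and uniformly. Fix all of the
protocol's randomness and the signs $z$ in all $m$ rows; these are independent
of the permutations. Give Alice the even-indexed permutations and Bob the
odd-indexed ones. Alice can simulate the $\bar K$ agents $t\equiv1\pmod M$,
and Bob can simulate the rest. The messages passing between them are
$\chi_1,\dots,\chi_n$, where Alice sends those of odd index. (If agent $D$ is
Alice's, then $\chi_n$ is empty.) Thus $\chi_j$ is sent by the player who does
not hold $\pi_j$.

Define $Z_1=\chi_1$ and $Z_{j+1}=(Z_j,v_j,\chi_{j+1})$. The pair
$(v_j,\chi_{j+1})$ is determined by $Z_j$ and the input of the holder of
$\pi_j$. So $Z_j$ is the transcript of a deterministic two-player protocol,
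and the two inputs remain independent given $Z_j$. The entropy of $Z_j$ is at
most $H_0:=n(\nbit+\log N)$. The hypothesis on $d$ ensures that
$N\ge(8n)^4H_0$.

\begin{lemma}[The last pointer stays hidden]\label{lem:hidden}
Let $\Delta_j$ be the expected total variation distance between the law of
$v_j$ given $Z_j$ and the uniform law on $[N]$. Then $\Delta_n\le\frac14$.
\end{lemma}

\begin{proof}
The message $\chi_1$ is independent of $\pi_1$, so $\Delta_1=0$. For $j<n$,
let $t(Z_j,v)\in[0,1]$ be the distance from uniform of the law of
$\pi_{j+1}(v)$ given $Z_j$. Given $Z_j$, the pair $(v_j,\chi_{j+1})$ is
independent of $\pi_{j+1}$. Therefore
\begin{equation}\label{eq:round}
 \Delta_{j+1}=\E\,t(Z_j,v_j)\le\Delta_j+\frac1N\sum_v\E\,t(Z_j,v).
\end{equation}
Let $g=\lceil\sqrt{H_0N}\rceil\le N/2$. For each $g$-element set
$V\subseteq[N]$, subadditivity of entropy gives
\[
 \sum_{v\in V}H(\pi_{j+1}(v)\mid Z_j)\ge H(\pi_{j+1}|_V)-H(Z_j)
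 \ge g\log(N-g)-H_0 .
\]
Averaging over $V$,
\[
 \frac1N\sum_v\bigl(\log N-H(\pi_{j+1}(v)\mid Z_j)\bigr)
 \le\frac{2g}N+\frac{H_0}g\le5\sqrt{H_0/N}.
\]
Each summand on the left is an expected relative entropy from the uniform law.
By Pinsker's and Jensen's inequalities, the last term of \eqref{eq:round} is
at most $2(H_0/N)^{1/4}\le1/(4n)$. Summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower-depth}]
By \eqref{eq:predictor}, the coefficient vector of $f_D$ is a linear
combination of $w_1,\dots,w_D$. Only Alice's agents hold the features
$x_{n,v}$, since $n$ is odd. Hence $\phi_n$ lies in the subspace
$W\subseteq\R^N$ spanned by the restrictions of her $\bar K$ weight vectors to
those features. This holds whatever the multipliers $\theta_t$ are.

Let $P_W$ project onto $W$, and let
$\mathcal L=\{v:\norm{P_W\mathbf e_v}^2\ge\frac34\}$. Since
$\sum_v\norm{P_W\mathbf e_v}^2=\dim W$, we have $|\mathcal L|\le4\bar K/3$. By
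Lemma~\ref{lem:reveal}, $\Risk(f_D)\le1/(128\bar K^3)$ implies
$v_n\in\mathcal L$.

Given $Z_n$, the set $\mathcal L$ depends only on Alice's input and $v_n$
depends only on Bob's, so they are independent. By Lemma~\ref{lem:hidden},
\[
 \Pr[v_n\in\mathcal L]\le\Delta_n+\frac{4\bar K}{3N}\le\frac12 .
\]
Average over the signs and the protocol's randomness. For some fixed choice of
the permutations, the probability that $\Risk(f_D)\le1/(128\bar K^3)$ is then
at most $\frac12$.
\end{proof}

\subsection{Proof of the sample and sketch lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower-sketch}]
Let $n=\lceil2\pi\sqrt r\rceil\le8\sqrt r$, and draw $\omega$ uniformly from
$\{\pm1\}^n$. Let $x$ be uniform on $\{\pm1\}^d$ and
\[
 y=\frac1{2n}\sum_{\ell\le n}\omega_\ell x_\ell+\nu ,
\]
where the noise $\nu$ is independent with density $2\cos^2(\pi t)$ on
$[-\frac12,\frac12]$. Then $|y|\le1$. The excess risk of $\widehat\beta$ is
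its squared distance from $(\omega/(2n),0)$.

The square root of the noise density is absolutely continuous on $\R$, and its
derivative has $L^2$ norm $\pi$. A shift by $t$ thus moves it by at most
$\pi|t|$ in $L^2$. Squared Hellinger distance is subadditive over products. So
for any $h\in\R^m$, shifting the vector of $m$ noises by $h$ changes its law
by at most $\pi\norm h$ in total variation.

Let $P$ project onto the row space of $S$. Flipping $\omega_\ell$ shifts the
label vector by $\pm X_\ell/n$. This has the same effect on $Sy$ as shifting
the noise vector by $\pm PX_\ell/n$. Since $\E\norm{PX_\ell}^2\le r$, the law
of $(S,X,Sy)$ changes by at most $\pi\sqrt r/n\le\frac12$ in total variation.
Hence $\Pr[\omega_\ell\widehat\beta_\ell\le0]\ge\frac14$ for each $\ell\le n$.

The number of such coordinates is at most $n$ and has mean at least $n/4$, so
it is at least $n/8$ with probability at least $1/7$. Each one contributes at
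least $1/(4n^2)$ to the excess risk, which is then at least
$1/(32n)\ge1/(256\sqrt r)$. Averaging gives a fixed $\omega$ with the same
property.
\end{proof}

\end{document}
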